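# Limits of the robustness margin of envelope-constrained filters: noise gain, Laguerre order and Bernstein's constant

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, the cost of driving the robustness margin of a continuous-time envelope-constrained filter towards its ceiling 1 is determined. The channel has power-law attenuation, and the margin is weighted by the half-width of the mask. The center line of the mask is piecewise smooth, has at least one corner, and vanishes near both ends of the window $[0,T]$. For a coaxial cable with attenuation $a\sqrt{|\omega|}$, the least filter norm giving margin $1-\varepsilon$ is shown to be $\varepsilon^{5/4}\exp(a\sqrt{\kappa/\varepsilon})$ up to constant factors, where $\kappa$ is an explicit multiple of Bernstein's constant. Then, the optimal margin of Laguerre filters with order $N$, pole $p$ and norm at most $M$ is found asymptotically when $M\to\infty$, $\log M=o(\sqrt{pN})$ and $\liminf 2N/p>T$. For the cable, and among filters of norm $\exp(o(1/\varepsilon))$, the least order is obtained with its exact leading constant. It grows like $\varepsilon^{-2}$ for a fixed pole and like $\varepsilon^{-1}$ for the best pole.

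**Keywords** Robust envelope-constrained filter · Semi-infinite programming · Noise gain · Laguerre basis · Bernstein constant

## 1 Introduction

An envelope-constrained (EC) filter is a linear filter $u$ of least $L^2$ norm whose response to a given signal $s$ lies between two boundaries $\xi^-$ and $\xi^+$ (Evans et al. 1977). The squared norm is the output noise gain. In continuous time, the filter is usually expanded in finitely many orthonormal functions (Vo et al. 1995; Tseng et al. 1999). Since the optimal response touches the boundaries, a robust version was introduced, in which the weighted distance to the boundaries is maximized under a bound on the noise gain (Zang et al. 1996; Tseng et al. 2000). Li et al. (2007) solved this version by semi-definite and semi-infinite programming. They equalized a coaxial cable with $N=8$ Laguerre functions of pole $p=14$, took the half-width of the mask as the weight, and obtained a margin of about $0.395$ by doubling the noise gain.

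With this weight, the margin cannot exceed 1. We ask how much noise gain, how many Laguerre functions and which pole are needed to bring it to $1-\varepsilon$. We answer this as $\varepsilon\to0$, for channels with power-law attenuation and for masks whose center line is a pulse with corners that vanishes near both ends of the window. Each corner $t_j$ demands a bandwidth $\kappa_j/\varepsilon$, with $\kappa_j$ explicit. The noise budget supplies one bandwidth, and the Laguerre basis supplies another, namely $\sqrt{2pN/t_j-p^2}$. In the range of parameters specified in Theorem 5.1, the smaller of the two decides the margin.

We know of no earlier asymptotic result for this trade-off. The closest work concerns output tracking for the heat equation, whose transfer function resembles that of a cable. Laroche et al. (2000) inverted such systems on Gevrey functions, an idea that we use, and Davron and Lissy (2025) characterized the exactly trackable outputs. For Lipschitz targets vanishing at $t=0$, Bárcena-Petisco and Zuazua (2023) bounded the cost of tracking within $\varepsilon$ by $\exp(C\varepsilon^{-\rho})$ for every $\rho>1$, and asked whether $\rho=1$ or $\rho=1/2$ is possible. For our narrower class of targets, Theorem 4.1 gives the exact exponent $1/2$, the constant in the exponential and the power of $\varepsilon$ in front.

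That a corner is approximated with an error given by a universal constant over a local bandwidth goes back to Bernstein (1914, 1938). Vasiliev (1994) and Totik (2006) extended this to polynomials on general sets. These results involve neither a channel nor a norm constraint. Parks (1971) selected the Laguerre pole by minimizing a mean-square bound derived from the Laguerre differential equation. Lemma 5.3 uses high powers of the same differential operator.

The paper proceeds in four steps. In Sect. 2, the problems and assumptions are stated. In Sect. 3, primal and dual solutions for the approximation of one corner are constructed. In Sect. 4, the optimal noise gain is estimated. In Sect. 5, the margin, order and pole of Laguerre filters are determined.

## 2 Problem formulations

In this section, we recall the robust EC problem and specify the channels and masks. We write $\|\cdot\|$ for the $L^2$ norm and $\hat f(\omega)=\int f(t)e^{-i\omega t}dt$. The spectrum of $f$ is the support of $\hat f$. Signals and filters are real and are extended by zero to $t<0$.

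The positive constants $c,C$ may depend on the channel, the mask and fixed auxiliary parameters, but not on $\varepsilon$, the bandwidths or the filter. The relation $f\asymp g$ means $cg\le f\le Cg$, and $f\sim g$ means $f/g\to1$.

### 2.1 Robust EC filter with Laguerre basis

Let $d=(\xi^++\xi^-)/2$ and $\beta=(\xi^+-\xi^-)/2$. For $u\in L^2([0,\infty))$, put $\psi=s*u$ and

$$E(u)=\max_{0\le t\le T}\frac{|\psi(t)-d(t)|}{\beta(t)}.$$

The constraints $\xi^-+\sigma\beta\le\psi\le\xi^+-\sigma\beta$ hold on $[0,T]$ if and only if $\sigma\le1-E(u)$. Thus $1-E(u)$ is the robustness margin of $u$.

Let $L_k^p(t)=\sqrt{2p}\,e^{-pt}\ell_k(2pt)$, where $p>0$ and $\ell_k$ is the Laguerre polynomial of degree $k$. Let $V_{N,p}$ be the span of $L_0^p,\dots,L_{N-1}^p$. The robust EC problem has the optimal value

$$\sigma(N,p,M)=\max\{1-E(u): u\in V_{N,p},\ \|u\|\le M\}.$$

This is problem (Q) of Li et al. (2007), with $M^2=(1+\delta)\|x^*\|^2$ in their notation. We write $\sigma(M)$ for the corresponding supremum over $L^2([0,\infty))$, and define

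$$G(\varepsilon)=\inf\{\|u\|: u\in L^2([0,\infty)),\ E(u)\le\varepsilon\}.$$

### 2.2 Channel and mask

**Assumption 1** The signal $s$ belongs to $L^2([0,\infty))$. There are $0<\alpha<1$, $b>0$, $m\in\mathbb R$ and $\vartheta\in(\pi/2,\pi)$, with $\alpha\vartheta<\pi/2$, such that its Laplace transform $S$ extends holomorphically to $\{z\ne0:|\arg z|\le\vartheta\}$ and satisfies there

$$|S(z)|\asymp(1+|z|)^{-m}\exp(-b\operatorname{Re}z^\alpha).$$

It follows that $1/|S(i\omega)|\asymp A(\omega)$, where

$$A(\omega)=(1+|\omega|)^m e^{a|\omega|^\alpha},\qquad a=b\cos(\pi\alpha/2).$$

By the coaxial cable we mean the skin-effect model $S(z)=e^{-b\sqrt z}$.

**Assumption 2** The half-width $\beta$ is positive and Lipschitz on $[0,T]$. The center line $d$ vanishes near $0$ and near $T$, and is extended by zero. There are points $0<t_1<\dots<t_l<T$, with $l\ge1$, and numbers $J_j\ne0$ such that $d(t)-\frac12\sum_jJ_j|t-t_j|$ has a Lipschitz derivative.

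Thus $J_j$ is the jump of the slope of $d$ at the corner $t_j$.

We use the following theorem of Bernstein (1938); see also Lubinsky (2007). The number

$$\mathsf B=\min_H\ \sup_{x\in\mathbb R}\big||x|-H(x)\big|, \tag{1}$$

where $H$ ranges over the real entire functions of exponential type at most 1, is finite and positive, and the minimum is attained. Its value is $\mathsf B=0.280169\ldots$ (Varga and Carpenter 1985). Define

$$\kappa_j=\frac{\mathsf B\,|J_j|}{2\beta(t_j)},\qquad \kappa=\max_j\kappa_j .$$

Throughout, $r>0$ is so small that the intervals $[t_j-3r,t_j+3r]$ are disjoint and lie in $(0,T)$.

## 3 Properties of the best approximation of a corner

In this section, we localize the optimal solution of (1). We then use the localized solution to obtain decay estimates for an optimal dual measure.

Fix a real even Schwartz function $K$ with spectrum in $[-1/2,1/2]$ and $\int K=1$. Put

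$$h=|\cdot|-|\cdot|*K,\qquad K_\Lambda(t)=\Lambda K(\Lambda t),\qquad h_\Lambda(t)=h(\Lambda t)/\Lambda .$$

Then $h_\Lambda=|\cdot|-|\cdot|*K_\Lambda$. The function $h(x)=-2\int_{|x|}^\infty(y-|x|)K(y)dy$ decays faster than any power. By Taylor's formula,

$$|f-f*K_\Lambda|\le C\Lambda^{-2}\|f''\|_\infty \tag{2}$$

whenever $f'$ is Lipschitz.

Let $W$ be the space of real continuous integrable functions with spectrum in $[-1,1]$. The function $\varphi(x)=2(1-\cos x)/x^2$ belongs to $W$ and satisfies

$$0\le\varphi(x)\le4/x^2,\qquad c\min(1,x^2)\le1-\varphi(x)\le x^2. \tag{3}$$

**Lemma 3.1** *For $0<\theta\le1/2$, there is $g_\theta\in W$ such that*

$$|g_\theta(x)|\le C\varphi(\theta x),\qquad |h(x)-g_\theta(x)|\le\frac{\mathsf B}{1-\theta}\,\varphi(\theta x)+C\theta^2 .$$

*Proof* Let $H$ attain (1). Put $\lambda=1-\theta$ and $F(x)=H(\lambda x)/\lambda-(|\cdot|*K)(x)$. Then $F$ is entire of type at most $\lambda$, and $|h-F|\le\mathsf B/\lambda$. In particular, $|F|\le C$ on $\mathbb R$. By the Paley–Wiener theorem, $g_\theta(x)=\varphi(\theta x)F(x)$ belongs to $W$. Finally,

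$$h-g_\theta=\varphi(\theta\,\cdot)(h-F)+(1-\varphi(\theta\,\cdot))h,$$

and the last term is bounded by $\theta^2x^2|h(x)|\le C\theta^2$. □

**Lemma 3.2** *There is a real measure $\mu$ of total variation 1 which annihilates $W$ and satisfies $\int h\,d\mu=\mathsf B$ and*

$$|\mu|(\{|x|>X\})\le C/X\quad(X>0),\qquad |\hat\mu(\omega)|\le C\min\{1,(|\omega|-1)_+\}. \tag{4}$$

*Proof* The distance from $h$ to $W$ in $C_0(\mathbb R)$ is at least $\mathsf B$ by (1), and at most $\mathsf B$ by Lemma 3.1. The Hahn–Banach and Riesz theorems give a measure of total variation 1 that annihilates $W$ and has $\int h\,d\mu=\mathsf B$. For $\theta\le1/2$,

$$\mathsf B=\int(h-g_\theta)\,d\mu\le\frac{\mathsf B}{1-\theta}\int\varphi(\theta x)\,d|\mu|+C\theta^2 .$$

Hence $\int(1-\varphi(\theta x))\,d|\mu|\le C\theta$. By (3),

$$\int\min(1,\theta^2x^2)\,d|\mu|\le C\theta. \tag{5}$$

This is trivial for $\theta>1/2$. Taking $\theta=1/X$ gives the first bound in (4).

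Since $\mu$ annihilates $W$, we have $\hat\mu=0$ on $[-1,1]$. Therefore, for $0<\theta\le1$, (5) gives

$$|\hat\mu(1+\theta)|=|\hat\mu(1+\theta)-2\hat\mu(1)+\hat\mu(1-\theta)|\le2\int(1-\cos\theta x)\,d|\mu|\le C\theta .$$

As $|\hat\mu|$ is even and at most 1, the second bound follows. □

**Lemma 3.3** *Let $\chi$ be smooth, with $0\le\chi\le1$, $\chi=1$ for $|t-t_j|\le r/2$ and $\chi=0$ for $|t-t_j|\ge r$. Then, for all $\Lambda\ge2$ and $u\in L^2([0,\infty))$,*

$$\frac{\kappa_j}{\Lambda}\le\Big(1+C\frac{\log\Lambda}{\Lambda}\Big)E(u)+\frac C{\Lambda^2}+C\int_{|\omega|>\Lambda}\min\Big\{1,\frac{|\omega|}\Lambda-1\Big\}\,|\widehat{\chi\psi}(\omega)|\,d\omega. \tag{6}$$

*The constant depends on $\chi$ only through a bound for $\|\chi''\|_\infty$.*

*Proof* Put $I(f)=\int f(t_j+x/\Lambda)\,d\mu(x)$. Applying (2) to $\chi d-\frac12J_j|\cdot-t_j|$, we obtain

$$\chi d=(\chi d)*K_\Lambda+\tfrac12J_jh_\Lambda(\cdot-t_j)+O(\Lambda^{-2}).$$

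The first term is annihilated by $I$. Thus $|I(\chi d)|=\kappa_j\beta(t_j)/\Lambda+O(\Lambda^{-2})$.

Since $\beta$ is Lipschitz, the first bound in (4) gives

$$|I(\chi(d-\psi))|\le E(u)\Big(\beta(t_j)+C\int\min\{1,|x|/\Lambda\}\,d|\mu|\Big)\le E(u)\Big(\beta(t_j)+C\frac{\log\Lambda}\Lambda\Big).$$

The function $\psi$ is smooth because $A\hat\psi\in L^2$. By Fourier inversion and the second bound in (4), $|I(\chi\psi)|$ is at most a constant times the integral in (6). The triangle inequality completes the proof. □

## 4 Optimal noise gain

In this section, we construct causal filters that match the bound (6).

Fix $\gamma\in(\alpha,1)$. Let $\mathcal G$ be the Gevrey class of real $f\in C_c^\infty(\mathbb R)$ with $|f^{(k)}|\le C_f^{k+1}k^{k/\gamma}$ for all $k\ge1$. This class is stable under multiplication by real entire functions. It contains cutoff functions with values in $[0,1]$ for any compact interval and any neighborhood of it (Hörmander 1983, Sect. 1.4). Integrating by parts about $c|z|^\gamma$ times shows that the Laplace transform $F$ of $f\in\mathcal G$ satisfies

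$$|F(z)|\le Ce^{-c|z|^\gamma}\max_{t\in\operatorname{supp}f}|e^{-zt}|, \tag{7}$$

with constants depending on $f$.

**Lemma 4.1** *Let $\chi\in\mathcal G$, and let $w>0$ be continuous with $w(\omega+\omega')\le Dw(\omega)e^{D|\omega'|^\alpha}$ for all $\omega,\omega'$. Then $\|w\,\widehat{\chi f}\|\le C\|w\hat f\|$ for $f\in L^2$, where $C$ depends only on $\chi$ and $D$. In particular, this holds for $w=A$.*

*Proof* We have $w|\widehat{\chi f}|\le D\,(w|\hat f|)*(e^{D|\cdot|^\alpha}|\hat\chi|)$. The second factor is integrable by (7), so Young's inequality applies. □

**Lemma 4.2** *Let $f\in\mathcal G$ have support in $[0,\tau]$, and define $\mathcal Df$ by $\widehat{\mathcal Df}(\omega)=\hat f(\omega)/S(i\omega)$. Then $\mathcal Df$ is real, smooth and square integrable, it vanishes for $t\le0$, and $s*\mathcal Df=f$. For every $\eta>0$ and $k\ge0$,*

$$|(\mathcal Df)^{(k)}(t)|\le C_\eta^{k+1}k!\,\|f\|_{L^1}\quad(t\ge\tau+\eta),\qquad |s^{(k)}(t)|\le C_\eta^{k+1}k!\quad(t\ge\eta). \tag{8}$$

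*Proof* By (7), $F/S$ is $O(e^{-c|z|^\gamma})$ in the right half-plane. The first assertions follow from the Paley–Wiener theorem.

For $t>\tau$, (7) allows us to move the inversion integral of $e^{zt}F(z)/S(z)$ from the imaginary axis to the rays $\arg z=\pm\vartheta$. Differentiation gives

$$|(\mathcal Df)^{(k)}(t)|\le C\|f\|_{L^1}\int_0^\infty x^k\exp\big(-x(t-\tau)|\cos\vartheta|+2bx^\alpha\big)\,dx,$$

which implies the first bound. Since $\alpha\vartheta<\pi/2$, the function $S$ decays in the whole sector. The same argument applied to $e^{zt}S(z)$ gives the second bound. □

Fix $\chi_0,\dots,\chi_l\in\mathcal G$ with values in $[0,1]$ as follows. The function $\chi_0$ is supported in $(0,T)$ and equals 1 near $\operatorname{supp}d$. For $j\ge1$, $\chi_j$ is as in Lemma 3.3.

**Lemma 4.3** *Let $D\ge1$ be fixed, let $\Lambda_0$ be large, and let $\Lambda_0\le\Lambda_j\le D\Lambda_0$ for $1\le j\le l$. Put $\Lambda=\max_j\Lambda_j$. There are real functions $f_0,\dots,f_l$, with $\|f_j\|\le C$ and spectrum in $[-\Lambda_j,\Lambda_j]$, such that $u=\sum_{j=0}^l\mathcal D(\chi_jf_j)$ satisfies*

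$$E(u)\le\max_{j\ge1}\frac{\kappa_j}{\Lambda_j}+C\big(\Lambda^{-1-\alpha}+\Lambda^{2\alpha-3}\big),\qquad \|u\|\le C\Lambda^{-(3-\alpha)/2}A(\Lambda). \tag{9}$$

*Proof* Let $f_0=d*K_{\Lambda_0}$. For $j\ge1$, put $\theta_j=\Lambda_j^{-\alpha}$, $R_j=\Lambda_j^{1-\alpha}$ and

$$f_j(t_j+y)=\tfrac12J_j\big[h_{\Lambda_0}(y)-h_{\Lambda_j}(y)+\Lambda_j^{-1}g_{\theta_j}(\Lambda_jy)\big].$$

Since $h_{\Lambda_0}-h_{\Lambda_j}=|\cdot|*(K_{\Lambda_j}-K_{\Lambda_0})$, the spectra are as stated. That of $f_0$ even lies in $[-\Lambda/2,\Lambda/2]$. We have $\|f_0\|\le C$. Since $\|g_\theta\|\le C\theta^{-1/2}$, we also have $\|f_j\|\le C\Lambda^{-(3-\alpha)/2}$ for $j\ge1$. By Lemma 4.1,

$$\|u\|\le C\sum_j\|A\hat f_j\|\le CA(\Lambda/2)+C\Lambda^{-(3-\alpha)/2}A(\Lambda).$$

This proves the second bound in (9).

By (2),

$$d-f_0=\tfrac12\sum_{j\ge1}J_jh_{\Lambda_0}(\cdot-t_j)+O(\Lambda^{-2}). \tag{10}$$

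Hence, by Lemma 3.1,

$$\Big|d(t)-\sum_{j\ge0}f_j(t)\Big|\le\sum_{j\ge1}\frac{\kappa_j}{\Lambda_j}\beta(t_j)\varphi(R_j(t-t_j))+C\Lambda^{-1-\alpha}. \tag{11}$$

If $|t-t_j|\ge r/2$, then both $f_j(t)$ and the $j$th term on the right of (11) are $O(\Lambda^{-2}+\Lambda^{2\alpha-3})$. Where $\chi_0\neq1$, (10) gives $f_0=O(\Lambda^{-2})$. Thus, within the error allowed in (9), we may replace $\sum f_j$ by $\psi=\sum\chi_jf_j$ and keep at most one term of the sum in (11).

It remains to show that, for large $R$ and $t=t_j+y\in[0,T]$,

$$\beta(t_j)\varphi(Ry)\le\beta(t)+CR^{-2}.$$

If $|y|\le1/R$, then by (3) the left side is at most $\beta(t)+C|y|-cR^2y^2$, which suffices. If $|y|>1/R$, it is at most $(1-c)\beta(t)+C/R\le\beta(t)$. □

**Theorem 4.1** *Suppose that Assumptions 1 and 2 hold. Then, for all small $\varepsilon>0$,*

$$c\,\varepsilon^{(3-\alpha)/2}A(\kappa/\varepsilon)\le G(\varepsilon)\le C\,\varepsilon^{(3-\alpha)/2}A(\kappa/\varepsilon)\exp(C\varepsilon^{2-3\alpha}). \tag{12}$$

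*In particular, $\log G(\varepsilon)\sim a(\kappa/\varepsilon)^\alpha$. If $\alpha\le2/3$, then*

$$G(\varepsilon)\asymp\frac{\varepsilon^{(3-\alpha)/2}}{|S(i\kappa/\varepsilon)|}.$$

*Proof* For the upper bound, apply Lemma 4.3 with every $\Lambda_j$ equal to

$$\Lambda=(\kappa/\varepsilon)\big(1+C_1(\varepsilon^\alpha+\varepsilon^{2-2\alpha})\big).$$

If $C_1$ is large, (9) gives $E(u)\le\varepsilon$ for all small $\varepsilon$. Since $\Lambda^\alpha\le(\kappa/\varepsilon)^\alpha+C(1+\varepsilon^{2-3\alpha})$, the upper bound follows.

For the lower bound, let $E(u)\le\varepsilon$. Choose $j$ with $\kappa_j=\kappa$, and use (6) with $\chi=\chi_j$ and $\Lambda=(\kappa/\varepsilon)(1-\varepsilon^\alpha)$. We have

$$\kappa/\Lambda\ge\varepsilon+\varepsilon^{1+\alpha},\qquad \varepsilon\Lambda^{-1}\log\Lambda+\Lambda^{-2}=o(\varepsilon^{1+\alpha}).$$

So the integral in (6) is at least $c\varepsilon^{1+\alpha}$.

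On the other hand, Lemma 4.1 gives $\|A\widehat{\chi\psi}\|\le C\|A\hat\psi\|\le C\|u\|$. For $\omega=\Lambda(1+x)$ with $x>0$,

$$A(\Lambda)/A(\omega)\le(1+x)^{|m|}\exp\big(-c\Lambda^\alpha\min(x,x^\alpha)\big).$$

Therefore

$$\int_\Lambda^\infty(\omega/\Lambda-1)^2A(\omega)^{-2}d\omega\le C\Lambda^{1-3\alpha}A(\Lambda)^{-2}.$$

The Cauchy–Schwarz inequality now yields

$$\varepsilon^{1+\alpha}\le C\|u\|\Lambda^{(1-3\alpha)/2}/A(\Lambda).$$

Since $\Lambda\asymp1/\varepsilon$ and $A(\Lambda)\asymp A(\kappa/\varepsilon)$, the lower bound follows. □

Define the bandwidth supplied by the noise budget as

$$\Omega=(a^{-1}\log M)^{1/\alpha}.$$

**Corollary 4.1** *Under Assumptions 1 and 2, $1-\sigma(M)\sim\kappa/\Omega$ as $M\to\infty$. For the coaxial cable,*

$$G(\varepsilon)\asymp\varepsilon^{5/4}e^{a\sqrt{\kappa/\varepsilon}},\qquad 1-\sigma(M)=\frac{\kappa a^2}{\big(\log M+\frac52\log\log M+O(1)\big)^2}.$$

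*Proof* If $G(\varepsilon)<M$, then $1-\sigma(M)\le\varepsilon$. If $G(\varepsilon)>M$, then $1-\sigma(M)\ge\varepsilon$. The assertions follow by taking logarithms in (12) and solving for $\varepsilon$. □

*Remark 1* The flux tracking problem of Bárcena-Petisco and Zuazua (2023), on a rod of length $L$, has $S(z)=\sqrt z/\sinh(L\sqrt z)$ and $\beta=1$. Assumption 1 holds with $\alpha=1/2$, $b=L$ and $m=-1/2$. Hence, for each target satisfying Assumption 2, the least $L^2$ norm of a control with uniform tracking error at most $\varepsilon$ is $\asymp\varepsilon^{7/4}\exp(L\sqrt{\kappa/(2\varepsilon)})$. Targets that begin to rise at $t=0$ are not covered.

## 5 Results with Laguerre basis

In this section, we restrict the filter to $V_{N,p}$. We use two classical facts (Szegő 1975, Sect. 5.1). The first is the Laguerre differential equation

$$\mathcal LL_k^p=(2k+1)p\,L_k^p,\qquad \mathcal Lv=-(tv')'+p^2tv. \tag{13}$$

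The second is the Hille–Hardy formula. For $z\in\mathbb C$ and $\lambda>0$, it gives

$$\sum_{k\ge0}e^{-2k\lambda}|L_k^p(z)|^2=\frac{2p}{1-e^{-2\lambda}}\,e^{-2p\operatorname{Re}z\coth\lambda}\,I_0\Big(\frac{2p|z|}{\sinh\lambda}\Big), \tag{14}$$

where the modified Bessel function satisfies $I_0(x)\le e^x$ for $x\ge0$.

### 5.1 Local bandwidth of a Laguerre filter

The following lemmas show that the bandwidth of $V_{N,p}$ at time $t$ is

$$\nu(t)=\sqrt{(2pN/t-p^2)_+}.$$

**Lemma 5.1** *If $u\in V_{N,p}$, $x>0$, $y\in\mathbb R$ and $\lambda>0$, then*

$$|u(x+iy)|\le\Big(2p+\frac p\lambda\Big)^{1/2}\|u\|\exp\Big(N\lambda-px\tanh\frac\lambda2+\frac{py^2}{2x\lambda}\Big).$$

*Proof* Put $z=x+iy$. By the Cauchy–Schwarz inequality, $|u(z)|^2$ is at most $\|u\|^2e^{2N\lambda}$ times the sum in (14). Now use $\coth\lambda-1/\sinh\lambda=\tanh(\lambda/2)$, together with

$$|z|-x\le\frac{y^2}{2x},\qquad \sinh\lambda\ge\lambda,\qquad \frac1{1-e^{-2\lambda}}\le1+\frac1{2\lambda}.$$

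This gives the stated bound. □

From now on, the parameters run through sequences whose index is suppressed. Inequalities are asserted for all sufficiently late terms.

**Lemma 5.2** *Suppose that $\Lambda\to\infty$, $p=O(\Lambda)$ and $\limsup\nu(t_j)/\Lambda<1$. If $u\in V_{N,p}$ and $\log^+\|u\|=o(\Lambda)$, then $\liminf\Lambda E(u)\ge\kappa_j$.*

*Proof* The hypotheses give $pN=O(\Lambda^2)$. Hence we can fix $\rho<1$ and $r$ such that $\nu(x)\le\Lambda':=\rho\Lambda$ for $x\ge t_j-3r$. Choose integers $n$ with

$$n=o(\Lambda),\qquad\log(\Lambda+\|u\|)=o(n).$$

Let $1\le k\le n$, $Y=k/\Lambda'$ and $|t-t_j|\le2r$. At a point $x+iy$ of the disc with center $t$ and radius $Y$, apply Lemma 5.1 with $\lambda=pY/(x\Lambda')$. Since $\tanh(\lambda/2)\ge\lambda/2-\lambda^3/24$, the exponent is at most

$$\frac Y{2\Lambda'}\Big(\frac{2pN}x-p^2\Big)+\frac{Y\Lambda'}2+\frac{px\lambda^3}{24}\le k+\frac{Ck^3}{\Lambda^2}=(1+o(1))k .$$

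The factor in front is at most $C\Lambda\|u\|$. Cauchy's estimate and $k!\le e\sqrt k(k/e)^k$ give, uniformly for $0\le k\le n$,

$$|u^{(k)}(t)|\le C\Lambda^2\|u\|\big((\rho+o(1))\Lambda\big)^k,\qquad|t-t_j|\le2r. \tag{15}$$

We transfer this bound to $\psi$ with cutoffs of Ehrenpreis type. Take $\chi$ as in Lemma 3.3. Take $\tilde\chi$ equal to 1 for $|t-t_j|\le3r/2$ and to 0 for $|t-t_j|\ge2r$. Both can be chosen with uniformly bounded second derivatives and with $k$th derivatives bounded by $(Cn)^k$ for $k\le n$. To do so, convolve an indicator function with a fixed smooth bump and with $n$ normalized indicators of intervals of length $c/n$.

Since $n=o(\Lambda)$, Leibniz's rule shows that $\tilde\chi u$ obeys a bound of the form (15) everywhere. So does $s*(\tilde\chi u)$ on $[0,T]$.

For $|t-t_j|\le r$, the convolution $s*((1-\tilde\chi)u)$ involves $s$ only at arguments at least $r/2$. By (8), its $k$th derivative is at most $C\|u\|(Cn)^k$. Consequently, $\chi\psi$ also obeys a bound of the form (15). Thus

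$$\int_{|\omega|>\Lambda}|\widehat{\chi\psi}|\,d\omega\le C\Lambda^{1/2-n}\|(\chi\psi)^{(n)}\|\le C\Lambda^3\|u\|(\rho+o(1))^n=o(1/\Lambda).$$

The result follows from (6). □

**Lemma 5.3** *Let $\Lambda_0\to\infty$, and let $\Lambda_1,\dots,\Lambda_l,\Lambda$ be as in Lemma 4.3. Suppose that*

$$\limsup\frac{T(\Lambda_0^2+p^2)}{2pN}<1,\qquad\limsup\frac{t_j(\Lambda_j^2+p^2)}{2pN}<1\quad(1\le j\le l). \tag{16}$$

*Then $V_{N,p}$ contains a filter satisfying (9).*

*Proof* Put $\tau_0=T+r$ and $\tau_j=t_j+3r$ for $j\geq1$. By (16), we can fix $r$ and $\rho<1$ such that

$$(\tau_j+r)(\Lambda_j^2+p^2)\le2\rho pN,\qquad0\le j\le l. \tag{17}$$

Let $u=\sum u_j$, with $u_j=\mathcal D(\chi_jf_j)$, be the filter of Lemma 4.3. Choose $\tilde\chi_j\in\mathcal G$ with values in $[0,1]$ and vanishing for $t\ge\tau_j$. We require $\tilde\chi_0=1$ on $[0,T]$, and $\tilde\chi_j=1$ on $[0,t_j+2r]$ for $j\ge1$. Then $\tilde\chi_0u=\sum_{j=0}^lv_j$, where

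$$v_j=\tilde\chi_ju_j\quad(j\ge1),\qquad v_0=\tilde\chi_0u_0+\sum_{j\ge1}(\tilde\chi_0-\tilde\chi_j)u_j .$$

Each $v_j$ is smooth and supported in $[0,\tau_j]$.

Let $n=\lceil D_1\Lambda^\alpha\rceil$, where $D_1$ is fixed with $D_1\log(1/\rho)>a$. We claim that

$$\|v_j^{(k)}\|\le CA(\Lambda)\Lambda_j^k,\qquad0\le k\le2n. \tag{18}$$

Put $w(\omega)=\max(\Lambda_j,|\omega|)^k$. Since $\log(1+x)\le x^\alpha/\alpha$,

$$w(\omega+\omega')/w(\omega)\le(1+|\omega'|/\Lambda_j)^k\le e^{C|\omega'|^\alpha},$$

uniformly for $k\le2n$. Applying Lemma 4.1 first with $w$ and then with $wA$, we get

$$\|(\tilde\chi_ju_j)^{(k)}\|\le C\|w\hat u_j\|\le C\|wA\hat f_j\|\le CA(\Lambda)\Lambda_j^k .$$

The remaining terms $(\tilde\chi_0-\tilde\chi_j)u_j$ vanish for $t\le t_j+2r$. By (8), their $k$th derivatives are bounded by $C(Cn^{1/\gamma})^k$. This is at most $C\Lambda_0^k$ because $\alpha<\gamma$. Hence (18) holds.

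Next, observe that

$$(\mathcal Lv)^{(k)}=-tv^{(k+2)}-(k+1)v^{(k+1)}+p^2\big(tv^{(k)}+kv^{(k-1)}\big).$$

Thus each application of $\mathcal L$ preserves a bound of the form (18), with the range of $k$ reduced by two and the constant multiplied by

$$(\tau_j+2n/\Lambda_j)(\Lambda_j^2+p^2).$$

By (17), this factor is at most $2\rho pN$.

Let $\Pi$ be the orthogonal projection onto $V_{N,p}$. Integration by parts and (13) give

$$\|v_j-\Pi v_j\|\le(2pN)^{-n}\|\mathcal L^nv_j\|\le CA(\Lambda)\rho^n=O(\Lambda^{-2}).$$

The filter $\Pi(\tilde\chi_0u)$ has norm at most $\|u\|$. By causality, $E(\tilde\chi_0u)=E(u)$. Since $|s*v|\le\|s\|\|v\|$, the projection changes $E$ by $O(\Lambda^{-2})$. So $\Pi(\tilde\chi_0u)$ satisfies (9). □

The next lemma shows that the basis must cover the whole window, and not only the corners. It needs one more assumption, which holds for the cable because of the branch point of $\sqrt z$.

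**Assumption 3** The function $S$ has no meromorphic continuation to $\mathbb C$.

**Lemma 5.4** *Suppose that Assumption 3 holds, $p\to\infty$ and $\limsup2N/p<T$. If $u\in V_{N,p}$ and $\log^+\|u\|=o(p)$, then $\liminf E(u)>0$.*

*Proof* Choose $T_1<T$ such that $T_1>\limsup2N/p$ and $d=0$ on $[T_1,\infty)$. For a small fixed $\lambda$, we have $N\lambda-pT_1\tanh(\lambda/2)\le-cp$. By Lemma 5.1, $u\to0$ uniformly on $[T_1,T]$.

Suppose that $E(u)\to0$ along a subsequence. Take a nonzero $f\in\mathcal G$ supported in $[0,\eta]$, where $\eta<T-T_1$. Then, uniformly on $[0,T]$,

$$f*u=(\mathcal Df)*\psi\ \longrightarrow\ (\mathcal Df)*d=\mathcal D(f*d).$$

The left side tends to zero on $[T_1+\eta,T]$, so $\mathcal D(f*d)$ vanishes there.

The function $f*d\in\mathcal G$ is supported in $[0,T_1+\eta]$. By (8), $\mathcal D(f*d)$ is real analytic on $(T_1+\eta,\infty)$, so it vanishes on this half-line. Its Laplace transform $Z$ is therefore entire. But $SZ$ is the Laplace transform of $f*d$, which is entire and not identically zero. Thus $S$ is a quotient of entire functions, contrary to Assumption 3. □

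### 5.2 Optimal margin, order and pole

**Theorem 5.1** *Suppose that Assumptions 1 and 2 hold, $M\to\infty$ and $\log M=o(\sqrt{pN})$.*

(i) *If $\liminf2N/p>T$, then*

$$1-\sigma(N,p,M)\sim\max_{1\le j\le l}\frac{\kappa_j}{\min\big\{(a^{-1}\log M)^{1/\alpha},\ \sqrt{2pN/t_j-p^2}\big\}}. \tag{19}$$

(ii) *If $\limsup2N/p<T$ and Assumption 3 holds, then $\limsup\sigma(N,p,M)<1$.*

*Proof* In case (i), we have

$$1-\frac{t_j}T\le\frac{t_j\nu(t_j)^2}{2pN}\le1. \tag{20}$$

Thus $\nu(t_j)\asymp\sqrt{pN}$ and $p=O(\nu(t_j))$.

Fix $\eta\in(0,1)$. Corollary 4.1, and Lemma 5.2 with $\Lambda=(1+\eta)\nu(t_j)$, give

$$1-\sigma(N,p,M)\ge(1-o(1))\max\Big\{\frac{\kappa_j}\Omega,\ \frac{\kappa_j}{(1+\eta)\nu(t_j)}\Big\},\qquad 1\le j\le l.$$

Conversely, take $\Lambda_j=(1-\eta)\min\{\Omega,\nu(t_j)\}$ and $\Lambda_0=\zeta\min_{j\ge1}\Lambda_j$, with $0<\zeta<1$ fixed. These numbers tend to infinity and have bounded ratios. By (20),

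$$\frac{t_j(\Lambda_j^2+p^2)}{2pN}\le1-\eta\Big(1-\frac{t_j}T\Big),\qquad\frac{T(\Lambda_0^2+p^2)}{2pN}\le\frac{\zeta^2T}{t_1}+\frac{pT}{2N}.$$

So (16) holds if $\zeta$ is small. Lemma 5.3 gives $u\in V_{N,p}$ with $E(u)\le(1+o(1))\max_j\kappa_j/\Lambda_j$. Since $\Lambda\le(1-\eta)\Omega$, (9) also gives $\|u\|\le M$. Letting $\eta\to0$ proves (19).

In case (ii), we have $pN=O(p^2)$. Hence $\log M=o(p)$ and $p\to\infty$, and Lemma 5.4 applies. □

To state the design rule, define

$$\Phi(q)=\max\Big\{\frac{qT}2,\ \max_j\frac{t_j(q^2+\kappa_j^2)}{2q}\Big\},\qquad q>0 .$$

This function is convex, is not constant on any interval, and tends to infinity at both ends. So it has a unique minimizer $q_*$. Put $n_*=\Phi(q_*)$.

We call a family of filters *admissible* if $E(u)\le\varepsilon$ and $\log^+\|u\|=o(1/\varepsilon)$ as $\varepsilon\to0$. By Theorem 4.1, this allows norms far above $G(\varepsilon)$.

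**Theorem 5.2** *Suppose that Assumptions 1 and 2 hold, and let $\varepsilon\to0$.*

(i) *If $p$ is fixed, every admissible family $u\in V_{N,p}$ satisfies*

$$\liminf\varepsilon^2N\ge n_p:=\frac1{2p}\max_jt_j\kappa_j^2 .$$

(ii) *If $p$ may depend on $\varepsilon$ and Assumption 3 holds, every admissible family $u\in V_{N,p}$ satisfies $\liminf\varepsilon N\ge n_*$. Moreover, $\varepsilon N\to n_*$ forces $\varepsilon p\to q_*$.*

(iii) *Both bounds are sharp. Let $\eta>0$, and take either*

$$p\ \text{fixed},\quad N=\lceil(n_p+\eta)/\varepsilon^2\rceil,\qquad\text{or}\qquad p=q_*/\varepsilon,\quad N=\lceil(n_*+\eta)/\varepsilon\rceil .$$

*Then there is an admissible family $u\in V_{N,p}$ whose norm obeys the upper bound in (12), with constants depending on $\eta$ and, in the first case, on $p$. In particular, $\|u\|\le CG(\varepsilon)$ if $\alpha\le2/3$.*

*Proof* First, every admissible family with $p=O(1/\varepsilon)$ satisfies

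$$\liminf\varepsilon\nu(t_j)\ge\kappa_j,\qquad 1\le j\le l. \tag{21}$$

Otherwise, along a subsequence, Lemma 5.2 would apply with $\Lambda=\lambda/\varepsilon$ for some $0<\lambda<\kappa_j$. This would contradict $E(u)\le\varepsilon$. For fixed $p$, (21) is assertion (i).

For (ii), consider any subsequence on which $\varepsilon N\to n<\infty$ and $\varepsilon p\to q\in[0,\infty]$. If $qT/2>n$, Lemma 5.4 contradicts $E(u)\to0$. Thus $qT/2\le n$, and (21) gives $2qn/t_j-q^2\ge\kappa_j^2$ for all $j$. Hence $q>0$ and $n\ge\Phi(q)\ge n_*$. If $n=n_*$, then $q=q_*$.

For (iii), take

$$\Lambda_j=(\kappa_j/\varepsilon)\big(1+C_1(\varepsilon^\alpha+\varepsilon^{2-2\alpha})\big),\qquad\Lambda_0=\zeta/\varepsilon .$$

For either choice of $(N,p)$, (16) holds if $\zeta\in(0,\min_j\kappa_j)$ is small. The limits in (16) and those of the ratios $\Lambda_j/\Lambda_0$ do not depend on $C_1$. Hence the constant in (9), as supplied by Lemma 5.3, does not depend on $C_1$ either. For large $C_1$, we obtain $E(u)\le\varepsilon$. The norm is estimated as in Theorem 4.1, and its logarithm is $O(\varepsilon^{-\alpha})=o(1/\varepsilon)$. □

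*Remark 2* For a mask with one corner, the rule is explicit. If $T\le2t_1$, then $q_*=\kappa$ and $n_*=\kappa t_1$. If $T>2t_1$, then

$$q_*=\kappa\sqrt{t_1/(T-t_1)},\qquad n_*=q_*T/2 .$$

In general, $q_*$ and $n_*$ depend only on the mask. Thus a longer cable raises the required noise gain but, to leading order, changes neither the least order nor the best pole.

## 6 Conclusion

For power-law channels and masks satisfying Assumption 2, the cost of a robustness margin close to 1 is governed by the corners of the center line, through the numbers $\kappa_j=\mathsf B|J_j|/(2\beta(t_j))$. For the coaxial cable, the least noise gain has been found up to constant factors. Among filters of norm $\exp(o(1/\varepsilon))$, the least Laguerre order and the best pole have been found with exact leading constants.

The results are asymptotic and give no numerical guarantee at small orders such as $N=8$. For $\alpha>2/3$, the two sides of (12) differ by a lower-order term in the exponent. Theorem 5.1 leaves open the critical case $2N/p\to T$ and budgets for which $\log M$ is at least of order $\sqrt{pN}$.
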